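# Exact Convergence Rates for Safety Verification via Occupation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the semidefinite hierarchy of Chen, Chen and Preciado converges to the time that a polynomial system spends in a semi-algebraic unsafe region. For a known initial state, we prove that the error at order $r$ is $O(r^{-1-\rho})$. Here $\rho\ge0$ counts the rationally independent exponents $\lambda$ for which $e^{\lambda t}$ is a rational function of time and state along the trajectory. No regularity of the region and no transversality is required. We prove a matching lower bound when the trajectory is algebraic over time and these exponentials and switches between safe and unsafe at an interior time. For a generic linear system with $n$ states and such a switch, the error is therefore $\Theta(r^{-n-1})$. We also bound the error for arbitrary initial distributions, where no universal rate exists.

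## I. Introduction

Many engineering systems tolerate a hazard, such as heat or loss of power, provided that the exposure is short. Verifying such a system requires a certified bound on the exposure time. Chen, Chen and Preciado [1] expressed this time as the value of a linear program over occupation measures. Their main theorem states that a hierarchy of semidefinite programs (SDPs) gives upper bounds decreasing to this value, but it gives no error estimate. Later work treats related safety questions for stochastic systems [2], [3] and positivity along a single trajectory [4].

Existing error estimates for such hierarchies follow two approaches: (i) effective Positivstellensätze combined with polynomial approximation, and (ii) reduction to one dimension. The first gave rates $O(1/\log\log r)$ for optimal control and volume computation [5], [6]. Schlosser, Tacchi and Lazarev [7] developed it into a general method giving rates $O(r^{-1/c})$; for volumes, $c$ grows with the dimension and with a Łojasiewicz exponent. Optimal degree bounds for a fixed polynomial have since been announced in [8]. With the second approach, Henrion and Lasserre [9] obtained $O(1/r)$ and geometric rates for the Lebesgue volume of quasi-homogeneous sublevel sets, using Stokes identities.

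These results do not determine the rate of the hierarchy in [1]. Its reference measure is known only through a truncated Liouville equation. When the initial state is given, as in the example of [1], that measure lives on a curve, which may be tangent to the unsafe region. We show that in this case the exponent is governed by the algebraic nature of the curve, and that it can improve with the dimension.

We make three contributions. First, for a known initial state we prove the bound $O(r^{-1-\rho})$ for every polynomial system. Second, we prove that this is the exact rate, instance by instance, for a class containing all linear systems and several nonlinear ones. Third, we give an error bound for every initial distribution. To our knowledge, no rate has previously been published for this hierarchy.

Section II states the problem and Section III recalls the relaxations. Section IV contains the convergence rates, Section V gives examples, and Section VI concludes. The theorems are proved in the appendix.

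**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. For a multi-index, $|\alpha|=\sum_i\alpha_i$. SOS means sum of squares. Positive constants $c,C$ depend on the problem data and may change from line to line. A quantity is $O(m^{-\infty})$ if it is $O(m^{-A})$ for every $A$.

## II. Problem Statement

After rescaling time, consider
$$\dot{\mathbf x}=f(t,\mathbf x),\qquad t\in[0,1],\qquad \mathbf x(0)\sim\mu_0,\tag{1}$$
where $f$ is polynomial and $\mu_0$ is a probability measure on $\mathbb R^n$. The state set and the nonempty unsafe region are given by finitely many polynomial inequalities:
$$\mathcal X=\{g_i^{\mathcal X}\ge0\ \forall i\},\qquad \mathcal X_u=\{h_j\ge0\ \forall j\}\subseteq\mathcal X .$$
Put $Z=[0,1]\times\mathcal X$ and $Z_u=[0,1]\times\mathcal X_u$, with the time interval described by $t(1-t)\ge0$. For a set described by inequalities $a_i\geq0$, let $Q_s(\cdot)$ consist of the sums $\sigma_0+\sum\sigma_ia_i$ with $\sigma_i$ SOS and every term of degree at most $s$.

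**Assumption 1.** Trajectories starting in $\operatorname{supp}\mu_0$ stay in $\mathcal X$ on $[0,1]$. Moreover, $R^2-|\mathbf x|^2\in Q_{2+2\kappa}(\mathcal X)$ for some $R\ge1$ and some integer $\kappa\ge0$.

This is assumed throughout. The second part is the Archimedean hypothesis of Putinar's theorem, on which the convergence proof in [1] also rests. Balls and centered boxes with their usual quadratic descriptions have $\kappa=0$.

Fix a polynomial $g$ that is positive on $Z_u$, and let
$$p^\star=\mathbb E\int_0^1 g(t,\mathbf x(t))\,\mathbf 1_{\mathcal X_u}(\mathbf x(t))\,dt .$$
For $g\equiv1$, this is the expected exposure time.

**Problem 1.** Determine the rate at which the upper bounds of [1] converge to $p^\star$.

## III. Occupation Measure-based Relaxations

### A. The semidefinite and sum-of-squares programs

The average occupation measure $\mu$ is defined by $\int w\,d\mu=\mathbb E\int_0^1w(t,\mathbf x(t))\,dt$, so that $p^\star=\int_{Z_u}g\,d\mu$. Let $\mathcal Lv=\partial_tv+\nabla v\cdot f$.

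The relaxation of order $r$ uses linear functionals on polynomials of degree at most $2r$:
$$\begin{aligned}\mathtt P_r:\quad p_r^\star=\sup\ &\widetilde L(g)\\ \text{s.t. }&\widetilde L+\widehat L=L,\\ &L_T(v(1,\cdot))-L(\mathcal Lv)=\textstyle\int v(0,\cdot)\,d\mu_0,\\ &\widetilde L\ge0\text{ on }Q_{2r}(Z_u),\quad L_T\ge0\text{ on }Q_{2r}(\mathcal X),\\ &\widehat L,\,L\ge0\text{ on }Q_{2r}(Z).\end{aligned}$$
The second constraint is the Liouville equation. It is imposed whenever $v$ and $\mathcal Lv$ have degree at most $2r$. We abbreviate $L_T(v(1,\cdot))$ to $L_T(v)$. Taking $v=1$ and $v=t$ gives $L_T(1)=L(1)=1$.

The dual program, over $v,w$ of degree at most $2r$, is
$$\begin{aligned}\mathtt D_r:\quad d_r^\star=\inf\ &\textstyle\int v(0,\cdot)\,d\mu_0\\ \text{s.t. }&w-g\in Q_{2r}(Z_u),\quad w\in Q_{2r}(Z),\\ &-\mathcal Lv-w\in Q_{2r}(Z),\quad v(1,\cdot)\in Q_{2r}(\mathcal X).\end{aligned}$$
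Bounding the degrees of the multipliers instead of the products, as in the dual program of [1], shifts $r$ by at most a constant and does not affect the rates below.

### B. Duality

The argument for $p_r^\star=d_r^\star$ in [1] takes the true moments to be strictly feasible. This fails for large $r$ if $\mu$ lies on an algebraic hypersurface. We use the following statement instead; compare [10] for static problems.

**Theorem 1.** *If $2r$ is at least the degree of $g$ and of every constraint, then $p^\star\le d^\star_{r+\kappa}\le p_r^\star\le d_r^\star$. In particular, there is no duality gap when $\kappa=0$.*

*Proof.* See Appendix A.

## IV. Convergence Rates

### A. Arbitrary initial distributions

Define
$$\omega(\delta)=\mu\{(t,\mathbf x):-\delta\le\min_jh_j(\mathbf x)<0\}.$$
This is the expected time spent just outside the unsafe region. It tends to zero with $\delta$.

**Theorem 2.** *For every $\theta\in(0,1)$ and $A>0$, there is $C$ such that, for all large $r$,*
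$$d_r^\star-p^\star\le C\,\omega(r^{-\theta})+Cr^{-A}.$$
*For suitable $\mu_0$ the convergence is arbitrarily slow, already when $n=1$ and $f=0$.*

*Proof.* See Appendix B.

### B. Known initial state

Let $\mu_0=\delta_{\mathbf x_0}$. The trajectory $\mathbf x(t)$ is analytic near $[0,1]$. Let $\mathcal R$ be the ring of functions $t\mapsto F(t,\mathbf x(t))$ with $F\in\mathbb C[t,\mathbf x]$. It is closed under differentiation and complex conjugation. Let $\mathcal K$ be its field of fractions.

**Definition 1.** The *exponential rank* $\rho$ of the trajectory is the largest number of $\mathbb Q$-linearly independent $\lambda\in\mathbb C$ with $e^{\lambda t}\in\mathcal K$. Its *algebraic dimension* $d$ is the transcendence degree of $\mathcal K$ over $\mathbb C$. A *switching time* is a boundary point in $(0,1)$ of the set $\mathcal T_u=\{t\in[0,1]:\mathbf x(t)\in\mathcal X_u\}$.

If $\lambda_1,\dots,\lambda_\rho$ are independent over $\mathbb Q$, then $t,e^{\lambda_1t},\dots,e^{\lambda_\rho t}$ are algebraically independent. Hence $1+\rho\le d\le n+1$. The following is our main result.

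**Theorem 3.** *Let $\mu_0=\delta_{\mathbf x_0}$.*

*(i) For every polynomial system and every unsafe region as in Section II, and all large $r$,*
$$0\le p_r^\star-p^\star\le d_r^\star-p^\star\le C\,r^{-1-\rho}.$$

*(ii) If $d=1+\rho$ and there is a switching time, then, for all large $r$,*
$$c\,r^{-d}\le p_r^\star-p^\star\le d_r^\star-p^\star\le C\,r^{-d}.$$

*Proof.* See Appendices C and D.

The switching hypothesis cannot simply be dropped. If $g\equiv1$ and the trajectory never leaves $\mathcal X_u$, then $(v,w)=(1-t,1)$ is exact.

**Corollary 1.** *Let $f(t,\mathbf x)=\mathbf A\mathbf x$, and write $\mathbf x(t)=\sum_{\lambda\in\Sigma}\mathbf p_\lambda(t)e^{\lambda t}$ with nonzero polynomial vectors $\mathbf p_\lambda$. If there is a switching time, the error is $\Theta(r^{-1-\operatorname{rank}_{\mathbb Q}\Sigma})$. The rank equals $n$ for almost every $(\mathbf A,\mathbf x_0)$.*

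*Proof.* A constant-coefficient differential operator applied to a suitable coordinate isolates $e^{\lambda t}$ for each $\lambda\in\Sigma$. Thus $\mathcal K=\mathbb C(t,e^{\lambda t}:\lambda\in\Sigma)$, and $d-1=\rho=\operatorname{rank}_{\mathbb Q}\Sigma$. Almost every $\mathbf A$ has rationally independent eigenvalues, and almost every $\mathbf x_0$ excites all of them. ∎

The program $\mathtt P_r$ has $\Theta(r^{n+1})$ unknowns. In the generic case of Corollary 1, the error is therefore inversely proportional to the number of unknowns.

**Corollary 2.** *Let $\mu_0=\delta_{\mathbf x_0}$, and let $\lambda_1,\dots,\lambda_k>0$ be rationally independent. Append to (1) the states $\dot\xi_i=-\lambda_i\xi_i$, $\xi_i(0)=1$, and add the constraints $1-\xi_i^2\ge0$ to both sets. Then $p^\star$ is unchanged, and the hierarchy for the enlarged system has error $O(r^{-1-k})$.*

*Proof.* Assumption 1 persists, and the new trajectory has $\rho\ge k$. ∎

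### C. Origin of the exponent

Along the trajectory, polynomials of degree $r$ span a space of dimension at least $cr^{1+\rho}$. We show that this space resolves frequencies up to $cr^{1+\rho}$. Related effects are known for polynomial inequalities on exponential curves [11].

The difficulty is that these polynomials can be enormous away from the trajectory, while $\mathtt D_r$ requires certificates on all of $Z$. We control them with an SOS Lyapunov function built from the Hermite–Padé remainders of exponentials. The remainders and their contour integrals are classical [12]. The property we exploit is the dissipation identity (6).

## V. Examples

In the first three examples we assume that a switching time exists.

*Algebraic trajectories.* For $\dot x=1$ or $\dot x=-x^2$ we have $d=1$, and the error is $\Theta(1/r)$. Thus $O(1/r)$ is the best bound valid for all systems with known initial state. The rate is the same for a degenerate constraint such as $(x-\frac12)^3\ge0$.

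*Logistic growth.* For $\dot x=x(1-x)$ with $0<x_0<1$, the ratio $x/(1-x)$ is a multiple of $e^t$. Hence $\rho=1$ and $d=2$, and the error is $\Theta(r^{-2})$.

*A limit-cycle oscillator.* Let $\zeta=x_1+ix_2$ satisfy $\dot\zeta=(1+i)\zeta-|\zeta|^2\zeta$, with $|\zeta(0)|\notin\{0,1\}$. Then $|\zeta|^2/(1-|\zeta|^2)$ and $\zeta^2/|\zeta|^2$ are multiples of $e^{2t}$ and $e^{2it}$. Hence $\rho=2$ and $d=3$, and the error is $\Theta(r^{-3})$.

*The Van der Pol oscillator.* For the example of [1], Theorem 3 gives $O(1/r)$. With $k$ auxiliary states, Corollary 2 gives $O(r^{-1-k})$. We do not determine the exact rate for this example.

## VI. Conclusion

We have made the convergence theorem of [1] quantitative. For a known initial state, the error is always $O(r^{-1-\rho})$, and this order is exact when $d=1+\rho$ and a switching time exists. The results concern exact SDP values: the polynomials in the proof can have very large coefficients, and we make no claim about floating-point solvers. It remains open whether the rate is $\Theta(r^{-d})$ when $d>1+\rho$.

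## Appendix

### A. Proof of Theorem 1

The outer inequalities are weak duality. For the middle one, assume $p_r^\star<\infty$. Consider the convex cone of tuples
$$\Big(w-q_1,\ w-q_2,\ -\mathcal Lv-w-q_3,\ v(1,\cdot)-q_4,\ s+\textstyle\int v(0,\cdot)\,d\mu_0\Big),$$
where $s\ge0$, the $q_i$ lie in the four modules of $\mathtt D_r$, and $v,\mathcal Lv,w$ have degree at most $2r$.

Its closure contains $(g,0,0,0,p_r^\star)$. Otherwise, separation gives $\theta\ge0$ and functionals satisfying the constraints of $\mathtt P_r$ with $\theta\mu_0$ in place of $\mu_0$, and with $\widetilde L(g)>\theta p_r^\star$. For $\theta>0$, rescaling contradicts the definition of $p_r^\star$. For $\theta=0$, we obtain an improving ray of the feasible program $\mathtt P_r$, which contradicts finiteness.

So for every $\varepsilon>0$ some $(v,w)$ has cost at most $p_r^\star+\varepsilon$ and satisfies the four constraints up to residuals with coefficients at most $\varepsilon$.

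Write $\mathbf z=(t,\mathbf x)$. Assumption 1 and telescoping give $R^{2|\alpha|}-\mathbf z^{2\alpha}\in Q_{2r+2\kappa}(Z)$ for $|\alpha|\le r$. Hence $C_r\varepsilon\pm e\in Q_{2r+2\kappa}(Z)$ for every $e$ of degree at most $2r$ with coefficients $O(\varepsilon)$. The same holds on $\mathcal X$.

The residual in the constraint on $Z_u$ is a difference of two SOS polynomials with coefficients $O(\varepsilon)$. Adding one of them to $w$ repairs that constraint. Adding $C_r'\varepsilon$ to $w$, and then $C_r''\varepsilon(2-t)$ to $v$, repairs the others at order $r+\kappa$. Let $\varepsilon\to0$. ∎

### B. Proof of Theorem 2

Take a feasible point of $\mathtt P_{r-\kappa}$. Let $T_\alpha$ be the tensor Chebyshev polynomials of the box $B=[0,1]\times[-R,R]^n$. The identity $1-T_k(s)^2=(1-s^2)U_{k-1}(s)^2$ and telescoping give the standard certificate $1-T_\alpha^2\in Q_{2|\alpha|+2\kappa}(Z)$; compare [13].

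Since $0\le\widetilde L\le L$ on squares, Cauchy–Schwarz bounds each of $\widetilde L,L,L_T$ by $1$ in absolute value on $T_\alpha$, for $|\alpha|\le r/2$ and $r$ large. Each is therefore bounded by
$$Cr^{n+1}\sup_B|e|\tag{2}$$
on polynomials $e$ of degree at most $r/2$.

Write $g=a^2-b^2$ with $a,b$ smooth and $b=0$ on $Z_u$. Let $\delta=r^{-\theta}$. Choose a smooth $\vartheta$ equal to $0$ on $[-\frac12,\infty)$ and to $\pi/2$ on $(-\infty,-1]$. Set
$$c_j=\cos\vartheta(h_j/\delta),\qquad \phi=a\prod_jc_j,\qquad q_j=a\,\frac{\sin\vartheta(h_j/\delta)}{\sqrt{-h_j}}\prod_{i<j}c_i,$$
with $q_j=0$ where $h_j\ge-\delta/2$. Telescoping gives
$$\phi^2=g+b^2+\sum_jh_jq_j^2 .$$
Let $\Phi_{t,s}$ be the flow of a compactly supported smooth field equal to $f$ on $B$. Define $v(t,\mathbf x)=\int_t^1\phi^2(s,\Phi_{t,s}\mathbf x)\,ds$. Then $-\mathcal Lv=\phi^2$ on $B$, and $v(1,\cdot)=0$.

The functions $b,\phi,q_j,v$ have $C^k(B)$ norms $O(\delta^{-k-1})$ for every $k$. Since $\theta<1$, Jackson's theorem gives polynomials $b_*,\phi_*,q_{j*},v_*$ of degree at most $r/8$ that approximate them in $C^1(B)$ within $O(r^{-\infty})$. Writing $\approx$ for equality up to $O(r^{-\infty})$, we get from (2)
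$$\begin{aligned}\widetilde L(g)&\le\widetilde L\Big(g+b_*^2+\sum h_jq_{j*}^2\Big)\approx\widetilde L(\phi_*^2)\le L(\phi_*^2)\\&\approx-L(\mathcal Lv_*)\approx\int v(0,\cdot)\,d\mu_0=\int\phi^2d\mu\le p^\star+C\omega(\delta).\end{aligned}$$
Theorem 1 now gives the bound on $d_r^\star$.

For the last assertion, take $f=0$, $g=1$, $\mathcal X=[-1,1]$ and $\mathcal X_u=[-1,0]$. Let $\mu_0$ be the average of the uniform distribution on $\mathcal X$ and a probability measure $\nu$ on $(0,1]$.

For a feasible $(v,w)$, the polynomial $\bar w=\int_0^1w\,dt$ majorizes $\mathbf 1_{\mathcal X_u}$, and the error is at least $\int(\bar w-\mathbf 1_{\mathcal X_u})\,d\mu_0$. If the error is at most $1$, then $\int_{-1}^1\bar w\le8$. The Nikolskii and Markov inequalities then give $|\bar w'|\le Cr^4$. As $\bar w(0)\ge1$, the error is at least $\frac14\nu((0,cr^{-4}])$. This tends to zero as slowly as we wish for suitable $\nu$. ∎

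### C. Proof of Theorem 3(i)

Let $m$ be a large integer. All polynomials and certificates below have degree $O(m)$, and all elements of $\mathcal R$ that we use have representatives of degree $O(m)$. Only boundedly many constructions are nested, so all degrees are at most $K_0m$ for a constant $K_0$. We take $m=\lfloor r/K_0\rfloor$ and fix a feasible point of $\mathtt P_r$, extended complex-linearly. No constant depends on this point.

Write $a\preceq b$ if $b-a$ agrees along the trajectory with an element of $Q_{O(m)}(Z)$. We use three facts.

- The relation $\preceq$ is preserved under multiplication by an SOS. In particular, if $a\preceq b$ and both are SOS, then $a^k\preceq b^k$ for fixed $k$.
- A polynomial in $t$ that is nonnegative on $[0,1]$ is $\succeq0$, by the Markov–Lukács theorem.
- Let $\mathbf M$ be a matrix of fixed size whose entries have bounded degree in $\mathbf x$, with coefficients that are polynomials in $t$ uniformly bounded on $[0,1]$. Then $|\mathbf Mu|^2\preceq C|u|^2$. This follows from the previous two facts and $\mathbf x^{2\alpha}\preceq R^{2|\alpha|}$.

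For a vector $u$ and $q\in\{2,4,8\}$, put $\|u\|_q=\big((L+L_T)(|u|^q)\big)^{1/q}$. Then $\|\cdot\|_2$ is a seminorm, and $\|u+v\|_q\le2\|u\|_q+2\|v\|_q$. For $c\in\mathbb C[t]$ we have $\|cu\|_q\le\|c\|_\infty\|u\|_q$. For scalars $u,v$, Cauchy–Schwarz gives
$$\|uv\|_q\le\|u\|_{2q}\|v\|_{2q}\quad(q=2,4),\qquad |\ell(uv)|\le\|u\|_2\|v\|_2\quad(\ell=\widetilde L,L,L_T).$$

**Lemma 1.** *(a) The functionals $\widetilde L,L,L_T$ annihilate every polynomial of degree at most $r$ that vanishes along the trajectory. They are thus well defined on the elements of $\mathcal R$ that we use, and $L(v')=L_T(v)-v(0)$.*

*(b) Let $u,b$ be vectors over $\mathcal R$ and let $0\le\beta=O(m)$. If $(|u|^2)'\preceq\beta|u|^2+|b|^2$, then*
$$\|u\|_q\le6\cdot2^\beta\big(|u(0)|+\|b\|_q\big).$$

*Proof.* We first prove (b) when $u,b$ are polynomial vectors, the prime means $\mathcal L$, and the certificate is an exact polynomial identity. Put $Y=|u|^2$, $W=|b|^2$, $k=q/2$ and $\gamma=k(\beta+1)$. The polynomial
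$$(k-1)Y^k-kY^{k-1}W+W^k=(Y-W)^2\sum_{j=0}^{k-2}(j+1)Y^jW^{k-2-j}$$
is SOS, so $(Y^k)'\preceq\gamma Y^k+W^k$.

Choose an even integer $l\in[2\gamma+1,2\gamma+3]$ and set $\chi=(2-t)^l$. On $[0,1]$ we have $\chi'+\gamma\chi\le-1$ and $\chi\le2^l$. Hence
$$(\chi Y^k)'\preceq2^lW^k-Y^k .$$
The Liouville equation gives $(L+L_T)(Y^k)\le2^l\big(Y(0)^k+L(W^k)\big)$. Taking $q$-th roots proves the bound.

For (a), let $\mathbf a$ be a Gröbner basis, for a graded order, of the ideal of real polynomials vanishing along the trajectory. This ideal is $\mathcal L$-invariant, so $\mathcal L\mathbf a=\mathbf M\mathbf a$ for a fixed polynomial matrix $\mathbf M$. Thus $\mathcal L|\mathbf a|^2\preceq C|\mathbf a|^2$ with an exact certificate, and the case just proved gives $\|\mathbf a\|_2=0$. Every member of the ideal of degree at most $r$ is $\sum c_ia_i$ with $\deg c_i\le r$. Cauchy–Schwarz proves (a).

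By (a), the proof of (b) applies to certificates that hold only along the trajectory. ∎

For real $k$ we have $(|u|^2)'=2\operatorname{Re}\big(\bar u(u'-iku)\big)\preceq|u|^2+|u'-iku|^2$. Therefore, uniformly in $k$,
$$\|u\|_q\le12\big(|u(0)|+\|u'-iku\|_q\big).\tag{3}$$

**Lemma 2.** *Fix a polynomial $F$ and a number $A>0$. For large $m$ there is a polynomial $F_*(t)$ of degree $O(m)$ with $\|F-F_*\|_\infty+\|F-F_*\|_8\le e^{-Am}$.*

*Proof.* By analyticity, some polynomial vector $\mathbf p(t)$ of degree $O(m)$ is within $\varepsilon=e^{-(A+1)m}$ of $\mathbf x(t)$ in $C^1[0,1]$. Put $u=\mathbf x-\mathbf p$. Divided differences and the third fact above give
$$|F(t,\mathbf x)-F(t,\mathbf p)|^2\preceq C|u|^2,$$
and likewise for $f$. Since $\|f(t,\mathbf p)-\mathbf p'\|_\infty\le C\varepsilon$, we get
$$(|u|^2)'\preceq|u|^2+|u'|^2\preceq C|u|^2+C\varepsilon^2.$$
Lemma 1 gives $\|u\|_8\le C\varepsilon$. Take $F_*=F(t,\mathbf p(t))$. ∎

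The next lemma is the main step. It produces polynomials of degree $O(m)$ that behave like $e^{ikt}$ for frequencies up to $cm^{1+\rho}$.

**Lemma 3.** *There are an integer $N=\Theta(m^{1+\rho})$ and elements $E_k\in\mathcal R$, $|k|\le N$, of degree $O(m)$, such that*
$$|E_k(0)-1|+\|E_k'-ikE_k\|_4\le e^{-m}.$$

*Proof.* Fix rationally independent $\lambda_1,\dots,\lambda_\rho$ with $e^{\lambda_it}\in\mathcal K$. We will choose a small $\eta\in(0,\frac12)$ and a large $A$. In this proof the constants $C$ do not depend on $\eta$ or $A$, while $m$ is large in terms of both.

*Step 1: a common denominator.* In the Noetherian ring $\mathbb R[t,\mathbf x(t)]$, consider the ideal
$$J=\{a: ae^{\lambda_it}\in\mathcal R\text{ for all }i\}.$$
It is nonzero, since it contains the product of the squared moduli of denominators of the $e^{\lambda_it}$. It is closed under differentiation, since $a'e^{\lambda t}=(ae^{\lambda t})'-\lambda ae^{\lambda t}$.

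A vector $\mathbf a$ of generators therefore satisfies $\mathbf a'=\mathbf M\mathbf a$ for a fixed polynomial matrix $\mathbf M$. By uniqueness for linear equations, $\mathbf a$ does not vanish on $[0,1]$. So $H=|\mathbf a|^2\in J$ is an SOS, is positive on $[0,1]$, and satisfies $H'\preceq CH$.

Let
$$\Lambda=\Big\{\sum_i\alpha_i\lambda_i:\alpha\in\mathbb N^\rho,\ |\alpha|<m\Big\},\qquad \mathcal E=\operatorname{span}\{t^je^{\nu t}:0\le j\le m,\ \nu\in\Lambda\},$$
with $\Lambda=\{0\}$ if $\rho=0$. For $\psi\in\mathcal E$, the function $H^{m-1}\psi$ lies in $\mathcal R$ and has degree $O(m)$. Moreover,
$$\begin{aligned}(|H^m\psi|^2)'&=2mH'H|H^{m-1}\psi|^2+H^{2m}(|\psi|^2)'\\&\preceq Cm|H^m\psi|^2+H^{2m}(|\psi|^2)'.\end{aligned}\tag{4}$$

*Step 2: the Lyapunov function.* Put
$$P(\xi)=\prod_{\nu\in\Lambda}(\xi-\nu)^m,\qquad D=\deg P=m|\Lambda|=\Theta(m^{1+\rho}),\qquad N=\lfloor\eta D\rfloor .$$
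Every $\nu\in\Lambda$ satisfies $|\nu|\le Cm$, and also $|\nu|\le\eta D$ for large $m$. Let $\tau=t-2$, and define
$$\Psi=\frac1{2\pi i}\oint\frac{e^{\xi\tau}}{P(\xi)}\,d\xi,\qquad \Psi_\nu=\frac1{2\pi i}\oint\frac{e^{\xi\tau}}{(\xi-\nu)P(\xi)}\,d\xi,$$
where all contours are $|\xi|=D$. By residues, these functions belong to $\mathcal E$.

Differentiation under the integral gives the first identity below. Integration by parts in $\xi$, with $P'/P=m\sum_\nu(\xi-\nu)^{-1}$, gives the second:
$$\Psi_\nu'=\nu\Psi_\nu+\Psi,\qquad \tau\Psi=m\sum_\nu\Psi_\nu.\tag{5}$$
Consequently,
$$\Big(\sum_\nu|\Psi_\nu|^2\Big)'=2\sum_\nu(\operatorname{Re}\nu)|\Psi_\nu|^2+\frac{2\tau}m|\Psi|^2.\tag{6}$$
The last term has a favorable sign, because $\tau\le-1$ on $[0,1]$. By (4) and (6), the vector $u=(H^m\Psi_\nu)_\nu$ satisfies $(|u|^2)'\preceq Cm|u|^2$.

On the contour, $|(\xi-\nu)P(\xi)|\ge(D/2)^{D+1}$ and $|e^{\xi\tau}|\le e^{2D}$. Since $m\le D$, it follows that $|u(0)|\le(C/D)^D$. Also, by (5),
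$$|H^m\Psi|^2\preceq\tau^2|H^m\Psi|^2\preceq D^2|u|^2.$$
Lemma 1 now gives
$$\|H^m\Psi\|_8\le(C/D)^D.\tag{7}$$

*Step 3: high frequencies.* For $|k|\le N$, define
$$\phi_k=\frac{e^{2ik}}{2\pi i}\oint\frac{P(\xi)-P(ik)}{(\xi-ik)P(\xi)}\,e^{\xi\tau}d\xi\in\mathcal E .$$
Then
$$\phi_k'-ik\phi_k=-e^{2ik}P(ik)\Psi,\qquad \phi_k=e^{ikt}-\frac{e^{2ik}P(ik)}{2\pi i}\oint\frac{e^{\xi\tau}\,d\xi}{(\xi-ik)P(\xi)} .$$
Since $|P(ik)|\le(2\eta D)^D$, the contour estimate and (7) give
$$|\phi_k(0)-1|+\|H^m(\phi_k'-ik\phi_k)\|_8\le(C\eta)^D.\tag{8}$$
Take $\eta$ small enough that the right side is at most $1$. By (4),
$$(|H^m\phi_k|^2)'\preceq Cm|H^m\phi_k|^2+|H^m(\phi_k'-ik\phi_k)|^2.$$
Lemma 1 therefore gives $\|H^m\phi_k\|_8\le e^{Cm}$.

*Step 4: normalization.* The function $H^{-m-1}$ is holomorphic and bounded by $e^{Cm}$ on a fixed complex neighborhood of $[0,1]$. Hence some polynomial $S(t)$ of degree $O(m)$ approximates it within $e^{-Am}$ in $C^1[0,1]$. Put
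$$U=SH^{m+1},\qquad \Delta=S'H+(m+1)SH',$$
so that $U'=H^m\Delta$. Then
$$\|S\|_\infty+\|S'\|_\infty\le e^{Cm},\qquad \|U-1\|_\infty+\|\Delta\|_\infty\le e^{(C-A)m}.$$
In $\Delta$, replace $H$ and $H'$ by their approximants from Lemma 2. This changes $\Delta$ by at most $e^{(C-A)m}$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_8$, and the result is a polynomial in $t$ alone. Hence $\|\Delta\|_8\le e^{(C-A)m}$.

Set $E_k=U\phi_k\in\mathcal R$. Then
$$E_k'-ikE_k=\Delta\cdot H^m\phi_k+SH\cdot H^m(\phi_k'-ik\phi_k).$$
By Step 3, the quantity in the lemma is at most $e^{(C-A)m}+e^{Cm}(C\eta)^D$. As $D\ge m$, this is at most $e^{-m}$ for $A$ large and $\eta$ small. ∎

For a trigonometric polynomial $a=\sum_{|k|\le N}a_ke^{ikt}$, define $\Pi a=\sum a_kE_k$.

**Lemma 4.** *Let $a,b,a\bar b$ be trigonometric polynomials of degree at most $N$, bounded by $m^{O(1)}$ on the circle. Then $\|\Pi a\|_2\le m^{O(1)}$, and*
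$$\|\Pi a\,\overline{\Pi b}-\Pi(a\bar b)\|_2=O(m^{-\infty}),\qquad L(\Pi a)=\int_0^1a\,dt+O(m^{-\infty}).$$
*Further, let $F$ be a fixed polynomial and $F^\circ$ a smooth $2\pi$-periodic extension of $F(t,\mathbf x(t))$ from $[0,1]$. Let $F_m^\circ$ be its Fourier sum of order $\lfloor\sqrt m\rfloor$. Then $\|F-\Pi F^\circ_m\|_2=O(m^{-\infty})$.*

*Proof.* Lemma 3 and (3) give $\|E_k\|_4\le C$. Put $\varepsilon_k=E_k'-ikE_k$. For $u=E_j\bar E_k-E_{j-k}$,
$$u'-i(j-k)u=\varepsilon_j\bar E_k+E_j\bar\varepsilon_k-\varepsilon_{j-k}.$$
Thus (3) gives
$$\|E_j\bar E_k-E_{j-k}\|_2\le Ce^{-m}\qquad(|j|,|k|,|j-k|\le N).\tag{9}$$
Summing over coefficients proves the two norm estimates for $a$ and $b$.

For $|k|\le\sqrt m$, let $S_k$ be the Taylor polynomial of $e^{ikt}$ of degree $m$. Then $\|S_k'-ikS_k\|_\infty\le|k|^{m+1}/m!\le e^{-m}$. By integration and by (3),
$$\|S_k-e^{ikt}\|_\infty+\|E_k-S_k\|_2\le Ce^{-m}.\tag{10}$$
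Write $F_m^\circ=\sum c_ke^{ikt}$. Since $F^\circ$ is smooth, the polynomial $\sum c_kS_k$ is uniformly within $O(m^{-\infty})$ of the polynomial $F_*$ of Lemma 2 on $[0,1]$. Lemma 2 and (10) then prove the last assertion.

Finally, $L_T$ evaluates polynomials in $t$ at $t=1$. Hence (9) and (10) give
$$L_T(E_{k-1})=L_T(E_k\bar S_1)+O(e^{-m})=e^{-i}L_T(E_k)+O(e^{-m}).$$
Starting from $k=0$, where (10) applies, we obtain $L_T(E_k)=e^{ik}+O(Ne^{-m})$. The Liouville equation and Lemma 3 then give $ikL(E_k)=e^{ik}-1+O(Ne^{-m})$. Together with (10) for $k=0$, this shows that $L(E_k)=\int_0^1e^{ikt}dt+O(Ne^{-m})$. Sum over $k$. ∎

It remains to solve a one-dimensional problem. We use the following classical result [14], [15]. A periodic function $G$ of bounded variation has, for each $N\ge1$, a trigonometric polynomial $w$ of degree at most $N$ with $w\ge G$ almost everywhere and $\int(w-G)\le C\operatorname{Var}(G)/N$.

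**Lemma 5.** *Let $g^\circ$ and finitely many $h_j^\circ$ be smooth real periodic functions. Suppose each $h_j^\circ$ has finitely many zeros, all of finite order. Let $G_0=\max(g^\circ,0)\mathbf 1_{\{h_j^\circ\ge0\ \forall j\}}$. For large $N$ there are nonnegative trigonometric polynomials $w,\sigma_j$, of degree at most $N$ and bounded by $N^{O(1)}$, such that*
$$w\ge g^\circ+\sum_j\sigma_jh_j^\circ,\qquad\int_0^{2\pi}|w-G_0|\le C/N.$$

*Proof.* Distances are taken on the circle. Let $b$ bound the number of zeros of each $h_j^\circ$, counted with multiplicity. A suitably scaled power of a Fejér kernel gives a trigonometric polynomial $K\ge0$ of degree at most $N$ with
$$K(t)\ge cN\quad(|t|\le1/N),\qquad K(t)\le CN(1+N|t|)^{-b-3}.$$

Fix $h=h_j^\circ$. Let $\delta_j(t)$ be the distance to its zero set, or $1$ if there are no zeros. The function $|h|$ is comparable to the product of the distances to its zeros, with multiplicity. Therefore
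$$|h(t)|\le C|h(s)|(1+N|t-s|)^b\qquad\text{whenever }\delta_j(s)\ge1/N.\tag{11}$$
For a constant $M$, define
$$\sigma_j(t)=M\int_{\{h<0,\ \delta_j\ge1/N\}}\frac{K(t-s)}{|h(s)|}\,ds .$$
Then $0\le\sigma_j\le CMN^b$.

Suppose $h(t)<0$ and $\delta_j(t)\ge2/N$. Integrating over $|s-t|\le1/N$ and using (11) with $s,t$ exchanged gives $\sigma_j(t)h(t)\le-cM$. Fix $M$ with $cM\ge\max|g^\circ|$.

Suppose instead that $h(t)>0$. Every $s$ in the domain of integration has $|t-s|\ge\delta_j(t)$. So (11) gives $\sigma_j(t)h(t)\le C(1+N\delta_j(t))^{-2}$.

Where $\delta_j<2/N$, the quantity $(1+N\delta_j)^{-2}$ is at least $1/9$. Combining these observations,
$$g^\circ+\sum_j\sigma_jh_j^\circ\le G:=G_0+C\sum_j(1+N\delta_j)^{-2}.$$
Here $G\ge0$, $\operatorname{Var}(G)\le C$ and $\int(G-G_0)\le C/N$. Take for $w$ the majorant of $G$ recalled above. The required inequalities hold everywhere by continuity. Also $w\le CN$, since $w$ is nonnegative with bounded integral. ∎

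*Completion of the proof.* Discard every $h_j$ that vanishes identically along the trajectory. The others are nonzero analytic functions of $t$ near $[0,1]$, so they have periodic extensions $h_j^\circ$ as in Lemma 5. Extend $g$ smoothly as well.

Apply Lemma 5 with degree $\lfloor N/2\rfloor$. Then $\int_0^1w\le p^\star+C/N$. For large $m$, the trigonometric polynomial
$$\sigma_0=w+\frac1N-g_m^\circ-\sum_j\sigma_jh_{j,m}^\circ$$
is nonnegative and has degree at most $N$. By the Fejér–Riesz theorem, write $\sigma_j=|q_j|^2$ for $j\ge0$, and $w+1/N=|q|^2$.

Let $\approx$ denote equality up to $O(m^{-\infty})$. Lemma 4 and Cauchy–Schwarz give
$$\widetilde L(h_j|\Pi q_j|^2)\approx\widetilde L(h_j\,\Pi\sigma_j)\approx\widetilde L\big(\overline{\Pi h^\circ_{j,m}}\;\Pi\sigma_j\big)\approx\widetilde L\big(\Pi(\sigma_jh_{j,m}^\circ)\big).$$
Using the positivity constraints of $\mathtt P_r$ and Lemma 4 again,
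$$\begin{aligned}\widetilde L(g)&\le\widetilde L\Big(g+|\Pi q_0|^2+\sum_jh_j|\Pi q_j|^2\Big)\approx\widetilde L\big(\Pi(w+1/N)\big)\\&\approx\widetilde L(|\Pi q|^2)\le L(|\Pi q|^2)\approx\int_0^1w\,dt+\frac1N .\end{aligned}$$
Thus $p_r^\star\le p^\star+Cr^{-1-\rho}$. Theorem 1 gives the same bound for $d_r^\star$. ∎

### D. Proof of Theorem 3(ii)

By part (i) and Theorem 1, it suffices to bound $d_r^\star-p^\star$ from below.

Let $t_0$ be a switching time. The set $\mathcal T_u$ is a finite union of closed intervals and points, so $t_0\in\mathcal T_u$. Choose $\delta>0$ such that:

- $[t_0-4\delta,t_0+4\delta]\subset[0,1]$;
- $\mathbf x(t)$ is holomorphic on the disc $\Omega=\{|t-t_0|<4\delta\}$;
- one of $(t_0-\delta,t_0)$ and $(t_0,t_0+\delta)$ misses $\mathcal T_u$.

Let $(v,w)$ be feasible for $\mathtt D_r$, and put $W(t)=w(t,\mathbf x(t))$. Then $W\ge g\mathbf 1_{\mathcal T_u}$ on $[0,1]$, and
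$$v(0,\mathbf x_0)-p^\star\ge\varepsilon:=\int_0^1(W-g\mathbf 1_{\mathcal T_u})\,dt .$$
We may assume $\varepsilon\le1$.

*Step 1: counting zeros.* Tijdeman's theorem [16] concerns a nonzero function $\sum_\nu p_\nu(t)e^{\nu t}$ with polynomial coefficients. It bounds the number of zeros in a disc of radius $s$ by an absolute constant times $\sum_\nu(1+\deg p_\nu)+s\max|\nu|$.

Let $\mathcal A=\mathbb C[t,e^{\lambda_1t},\dots,e^{\lambda_\rho t}]$. Since $d=1+\rho$, a nonzero element of $\mathcal A$ of degree $O(r)$ in these generators has $O(r^d)$ zeros in $\Omega$.

The equality $d=1+\rho$ also implies that every $x_i(t)$ is algebraic over $\mathcal A$. Choose a nonzero $a\in\mathcal A$ such that all $ax_i$ are integral over $\mathcal A$. Let $\mathbf b$ be a finite vector of generators, including $1$, of the $\mathcal A$-module $\mathcal A[ax_1,\dots,ax_n]$.

Let $u\in\mathcal R$ be nonzero of degree at most $2r$. Multiplication by each $ax_i$ acts on $\mathbf b$ through a fixed matrix over $\mathcal A$. Hence $a^{2r}u\,\mathbf b=\mathbf M\mathbf b$, where $\mathbf M$ has fixed size and entries of degree $O(r)$ in $\mathcal A$. So $a^{2r}u$ is a root of the characteristic polynomial of $\mathbf M$. The lowest nonzero coefficient of that polynomial has degree $O(r)$ and is a holomorphic multiple of $u$ on $\Omega$.

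Therefore $u$ has at most $N=\lceil Cr^d\rceil$ zeros in $\Omega$. In particular, a nonconstant $W$ takes each complex value at most $N$ times in $\Omega$.

*Step 2: growth.* We use the length–area method [17]. Put
$$M_0=(p^\star+1)/\delta,\qquad M=\max_{|t-t_0|\le2\delta}|W|,$$
and suppose $M>M_0$. Since $\int_0^1W\le p^\star+1$, the radii $s\in(2\delta,4\delta)$ with $W(t_0+s)\le M_0$ form a set of measure at least $\delta$. On each such circle, $|W|$ takes a value at most $M_0$ and, by the maximum principle, a value at least $M$.

Let $\varrho=|W'/W|\mathbf 1_{\{M_0<|W|<M\}}$. The integral of $\varrho$ over each such circle is at least $\log(M/M_0)$. Apply Cauchy–Schwarz on the circle, integrate in $s$, and use Step 1:
$$\delta\log^2\frac M{M_0}\le8\pi\delta\iint_\Omega\varrho^2\le8\pi\delta\cdot2\pi N\log\frac M{M_0}.$$
In all cases, therefore, $M\le M_0e^{16\pi^2N}$.

Truncate the Taylor series of $W$ at $t_0$ at a sufficiently large multiple of $N$, and add $e^{-N}$. This gives a real polynomial $Y$ of degree less than $l=O(N)$ with
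$$W\le Y\le W+2e^{-N}\qquad\text{on }[t_0-\delta,t_0+\delta].$$

*Step 3: the cost of a switch.* Substitute $t=t_0+\delta\cos\varphi$ and put $B(\varphi)=Y(t)\sin\varphi$. This is an odd trigonometric polynomial of degree at most $l$. We have
$$\delta\int_0^\pi\big(B-g\mathbf 1_{\mathcal T_u}\sin\varphi\big)\,d\varphi\le\varepsilon+2e^{-N},\tag{12}$$
and the integrand is nonnegative. Let $g_0=\min_{Z_u}g>0$ and $g_1=\max_{Z_u}g$.

If $\max|B|\ge4g_1$, Bernstein's inequality gives $B\ge2g_1$ on a subinterval of $(0,\pi)$ of length $1/l$. There the integrand is at least $g_1$.

Otherwise $|B'|\le4g_1l$. Since $B(\pi/2)\ge g_0$, the integrand is at least $g_0/2$ on an interval of length $g_0/(8g_1l)$ on the safe side of $\pi/2$.

In both cases the left side of (12) is at least $c/N$. Hence $\varepsilon\ge cr^{-d}$ for large $r$. ∎
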